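\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}

\title{A Short Proof of Consistent Neighborhood Selection\\
for Walk Summable Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yang, Etesami and Kiyavash
that thresholding conditional covariances and then pruning recovers the
neighborhood of a node in a walk summable Gaussian graphical model. We show that
the algorithm stays inside a small set of nodes that does not depend on the data.
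One chi-square estimate then handles both thresholding and pruning. For $n$ nodes
and edge weights of magnitude at least $a$, the proof needs
$O(a^{-2}\log n+a^{-4})$ samples.
\end{abstract}

\section{Introduction}

A Gaussian graphical model records the conditional dependences among $n$ jointly
Gaussian variables in a graph, the support of the inverse covariance matrix. In
applications such as gene expression analysis, this graph must be learned from far
fewer than $n$ samples. A common approach is to estimate the neighborhood of one
node at a time.

Yang, Etesami and Kiyavash \cite{YEK,YEK17} proposed the following method for walk
summable models. To find the neighbors of node $i$, repeatedly add all nodes that
have a large empirical covariance with $i$ conditioned on the nodes chosen so far.
Then regress $X_i$ on the chosen nodes and discard those with small coefficients.
Their main theorem \cite[Theorem~6]{YEK} states that, with $N>C_3a^{-2}\log n$
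samples, this succeeds with probability at least $1-C_4e^{-C_5N}$. That theorem is
our subject. We do not treat the separate forward-backward algorithm of \cite{YEK}.

\subsection{Related Work}

The strategy of growing a superset of the neighborhood and pruning it follows
Bresler's work on Ising models \cite{Bresler}. The analysis in \cite{YEK} has four
parts. A telescoping sum of conditional variances bounds the number of selected
nodes. A Schur complement computation shows that some undiscovered neighbor has a
large conditional covariance. A concentration result from \cite{ATHW} controls all
conditioning sets of bounded size. Finally, a perturbation bound for matrix
inverses controls the pruning.

Kelner, Koehler, Meka and Moitra \cite{KKMM} later learned walk summable models
without any bound on the condition number, which is more than we attempt. They
study different algorithms, through a reduction to generalized Laplacians and
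electrical arguments. For unit diagonal and degree $\Delta$, their bound is
$O(\Delta a^{-4}\log n)$ samples.

Our tools come from earlier work. The expansion of covariances into walks is
developed by Malioutov, Johnson and Willsky \cite{MJW}, and Anandkumar, Tan, Huang
and Willsky \cite{ATHW} used it to bound conditional covariances. For one round of
unconditional thresholding, Fan and Song \cite{FS} and Luo, Song and Witten
\cite{LSW} bound the number of selected variables through the largest eigenvalue of
the covariance matrix. Lemma~\ref{lm:confine} below adapts that idea to many
adaptive rounds. The chi-square law of regression residuals is classical, and
regression arguments of this kind also appear in \cite{KKMM}.

\subsection{Our contribution}

Conditioning on a set of nodes deletes the walks through that set. Hence every
conditional covariance of $i$ and $j$ is bounded by a single number, the total
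absolute weight of the walks from $i$ to $j$. This number is large for only a few
nodes $j$, and only those nodes can be selected. We have not seen this observation
used to analyze the algorithm.

The observation replaces the telescoping argument. It also fixes in advance the
sets on which the algorithm can condition, so an elementary estimate for one fixed
set is all the probability we need. The same estimate covers the pruning step, with
no perturbation of inverses. We keep the lower bound on conditional covariances
from \cite{YEK}, and prove it by one block inversion.

The result is also sharper. The union bound in \cite{YEK} ranges over all sets of
order $a^{-2}$ nodes, so it requires $C_3$ to grow like $a^{-2}$. Our $C_3$ is
bounded independently of $a$. One correction to the statement is needed: the
thresholds printed in \cite{YEK} are scaled correctly only when $\dmax=1$. We treat
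every $\dmax$, and Remark~\ref{rm:scale} gives the details.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the
algorithms, three lemmas and the theorem, and Section~\ref{sec:conc} concludes.
The four proofs are in the appendix, Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian graphical models}

Let $X$ be a centered Gaussian vector indexed by $V=\{1,\dots,n\}$, $n\ge2$, with
positive definite covariance $\Sigma$, and let $J=\Sigma^{-1}$. Fix a node $i$. Its
neighborhood is $\Ni=\{j\ne i:J_{ij}\ne0\}$. Write $\Sigma_{jk|S}$ for the
covariance of $X_j$ and $X_k$ given $X_S$. Two standard facts can be read off the
density. First,
\begin{equation}\label{eq:cond}
(\Sigma_{jk|S})_{j,k\in S^c}=(J_{S^c,S^c})^{-1}.
\end{equation}
Since conditioning reduces variance, this gives $\Sigma_{jj|S}\ge1/J_{jj}$ for
$j\notin S$. Second,
\begin{equation}\label{eq:reg}
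X_i=\sum_{j\ne i}\beta_jX_j+W,\qquad \beta_j=-J_{ij}/J_{ii},
\end{equation}
where $W$ has variance $1/J_{ii}$ and is independent of $(X_j)_{j\ne i}$.

Let $D$ be the diagonal part of $J$, and define $R$ by $J=D^{1/2}(I-R)D^{1/2}$. For
$\alpha\in(0,1)$, the model is \emph{$\alpha$ walk summable} if the entrywise
absolute value $|R|$ has spectral norm at most $\alpha$. In that case
$\|R\|_2\le\alpha$, and so $\|J\|_2\le(1+\alpha)\max_jJ_{jj}$.

\subsection{Geometric representation}

We observe $N$ independent samples of $X$. A \emph{linear form} is a linear
combination of the coordinates of $X$. The corresponding lower case letter denotes
the vector in $\mathbb{R}^N$ of its sampled values. Thus the empirical covariance
is $\hat\Sigma_{jk}=x_j^Tx_k/N$. (If the mean is unknown, the usual unbiased sample
covariance has the same law with $N-1$ in place of $N$.)

Let $P_S$ be the projection onto the orthogonal complement of $\{x_k:k\in S\}$. For
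linear forms $Y,Z$, put
\[
\Sigma_S(Y,Z)=\operatorname{Cov}(Y,Z\mid X_S),\qquad
\hat\Sigma_S(Y,Z)=y^TP_Sz/N.
\]
If $N>|S|$, then almost surely $\hat\Sigma_{S,S}$ is invertible, $P_S$ has rank
$N-|S|$, and $\hat\Sigma_S(X_j,X_k)$ equals the empirical conditional covariance
\[
\hat\Sigma_{jk|S}=\hat\Sigma_{jk}-\hat\Sigma_{j,S}\hat\Sigma_{S,S}^{-1}\hat\Sigma_{S,k}.
\]

\section{Neighborhood selection via thresholding}\label{sec:main}

\subsection{The thresholding and pruning algorithms}

\begin{assumption}\label{asm}
The model is $\alpha$ walk summable, and its graph has degree at most $\Delta$.
The diagonal entries of $J$ lie in $[\dmin,\dmax]$ with $\dmin>0$, and
$|J_{jk}|\ge a>0$ on every edge.
\end{assumption}

This is \cite[Assumption~2]{YEK} without the upper bound $b$ on the edge weights.
It is in force from now on. We take $a<\dmax$, as positive definiteness requires
whenever there is an edge. Set
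\[
M=\frac1{(1-\alpha)\dmin},\qquad \theta=\frac{a}{(1+\alpha)\dmax^2-a^2},
\]
and fix any thresholds
\begin{equation}\label{eq:thr}
0<\tau<\theta,\qquad 0<\tau^p<a/\dmax .
\end{equation}
The procedures below are Algorithms~2 and~3 of \cite{YEK}, with the thresholds
given as inputs. A run that meets a singular $\hat\Sigma_{S,S}$ counts as a failure.

\begin{algorithm}[H]
\caption{Thresholding}\label{alg:thr}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$
\FOR{at most $\Delta$ rounds, stopping if a round adds no node}
\STATE $S\leftarrow S\cup\{j\notin S\cup\{i\}:|\hat\Sigma_{ij|S}|\ge\tau\}$
\ENDFOR
\STATE Output $S_i=S$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Pruning}\label{alg:prune}
\begin{algorithmic}[1]
\STATE $(\hat\beta_j)_{j\in S_i}\leftarrow\hat\Sigma_{i,S_i}\hat\Sigma_{S_i,S_i}^{-1}$
\STATE Output $\{j\in S_i:|\hat\beta_j|>\tau^p\}$
\end{algorithmic}
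\end{algorithm}

\begin{remark}\label{rm:scale}
In \cite{YEK} the thresholds are $\tau=\theta/\dmax-\epsilon$ and $\tau^p=\nu a$,
where the user chooses $\epsilon>0$ and $\nu<1$. For every $\dmax$, some such
choices satisfy \eqref{eq:thr}. For $\dmax=1$, all choices with positive thresholds
do. At other scales a restriction is necessary. Consider
\[
J=d\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad
\alpha=\tfrac12,\quad a=\tfrac d2,\quad \dmin=\dmax=d,\quad i=1.
\]
If $d=1/2$, then $|\Sigma_{12}|=4/3<8/5=\theta/\dmax$, so for small $\epsilon$ the
edge is missed even with exact covariances. If $d=4$ and $\nu=1/2$, then
$|\beta_2|=1/2<1=\nu a$, so the edge is pruned.
\end{remark}

\subsection{Algorithm Efficiency}

Define the matrix of absolute walk sums, and the set of nodes where its $i$-th row
is large:
\[
H=D^{-1/2}\sum_{\ell\ge0}|R|^\ell\,D^{-1/2},\qquad
B=\{j\ne i:H_{ij}\ge\tau/2\}.
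\]
The set $B$ does not depend on the samples, and the algorithms need not know it.

\begin{lemma}\label{lm:confine}
For all $S\subset V$ and $j,k\notin S$, we have $|\Sigma_{jk|S}|\le H_{jk}\le M$.
Moreover, $|B|\le m:=4M^2/\tau^2$.
\end{lemma}
The proof is in Appendix~\ref{pf:confine}. We will show that with high probability
Algorithm~\ref{alg:thr} never leaves $B$. It then inverts only matrices of order at
most $m$, whatever the size of the graph.

\subsection{Correctness}

The next lemma ensures progress in every round. It is \cite[Theorem~4]{YEK} with
the scale corrected.

\begin{lemma}\label{lm:progress}
If $i\notin S$ and $\Ni\not\subseteq S$, then
$\max_{j\in\Ni\setminus S}|\Sigma_{ij|S}|\ge\theta$.
\end{lemma}
The proof is in Appendix~\ref{pf:progress}.

\subsection{Sample Complexity}

Randomness enters only through the following estimate, proved in
Appendix~\ref{pf:chi}.

\begin{lemma}\label{lm:chi}
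Fix a set $S$ with $|S|<N$ and linear forms $Y,Z$ of variance at most $M$. For
$0<\gamma\le M$,
\[
\mathbb{P}\big[\,|\hat\Sigma_S(Y,Z)-\Sigma_S(Y,Z)|\ge\gamma\,\big]
\le4\exp\Big(\frac{|S|}4-\frac{N\gamma^2}{8M^2}\Big).
\]
\end{lemma}

\begin{theorem}[Structural consistency]\label{thm:main}
Suppose that Assumption~\ref{asm} and \eqref{eq:thr} hold, and let
\[
\gamma=\min\Big\{\frac\tau2,\ \theta-\tau,\ \frac{\tau^p}{2\dmax},\
\frac{a/\dmax-\tau^p}{2\dmax}\Big\}.
\]
Then Algorithm~\ref{alg:thr} followed by Algorithm~\ref{alg:prune} outputs exactly
$\Ni$, except with probability at most
\begin{equation}\label{eq:fail}
12\,n\exp\Big(|B|-\frac{N\gamma^2}{8M^2}\Big).
\end{equation}
In particular, if $N>C_3a^{-2}\log n$, the probability of success is at least
$1-C_4e^{-C_5N}$, where
\[
C_3=\frac{16M^2a^2}{\gamma^2},\qquad C_4=12e^{m},\qquad C_5=\frac{\gamma^2}{16M^2}.
\]
\end{theorem}
The proof is in Appendix~\ref{pf:main}.

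\begin{remark}
The constants do not depend on $n$, $\Delta$ or the graph. Suppose that
$\tau/\theta$ and $\tau^p\dmax/a$ lie in $[g,1-g]$ for some $g>0$. Since
$\theta\ge a/(2\dmax^2)$, we have $\gamma\ge ga/(4\dmax^2)$, and therefore
\[
C_3\le256M^2\dmax^4/g^2,\qquad m\le M^2/\gamma^2=C_3/(16a^2).
\]
Thus, for fixed $\alpha,\dmin,\dmax,g$, the bound \eqref{eq:fail} falls below
$\delta$ with $O(a^{-2}\log(n/\delta)+a^{-4})$ samples. Alternatively, if $C_3$ may
depend on $a$, as in the proof in \cite{YEK}, then multiplying it by $1+m/\log2$
allows $C_4=12$.
\end{remark}

\begin{remark}
The constants are called universal in \cite{YEK}, although those constructed there
depend on the model parameters. Some dependence is unavoidable for any algorithm.
Take the two-node models with unit diagonal and $J_{12}=0$ or $J_{12}=a\le\alpha$.
For $N$ samples, the Kullback--Leibler divergence of the first from the second is
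$K=-\frac N2\log(1-a^2)$. The two error probabilities of any test sum to at least
$e^{-K}/2$ \cite[Lemma~2.6]{Tsy}. Hence $C_5\le-\frac12\log(1-a^2)$, which is of
order $a^2$ for small $a$, as our $C_5$ is.
\end{remark}

\section{Conclusion and future work}\label{sec:conc}

Walk summability confines the thresholding algorithm of \cite{YEK} to a fixed set
of $O(a^{-2})$ nodes. Given this, structural consistency follows from one block
inversion and one chi-square estimate. The proof leaves two questions open.
\begin{itemize}
\item The additive term $a^{-4}$ comes from the size of $B$. Is it necessary for
this algorithm, and can a simple variant avoid it?
\item Our constants grow as $\alpha\to1$. Can a fixed candidate set also shorten
the proofs in \cite{KKMM}, whose bounds do not depend on $\alpha$?
\end{itemize}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lm:confine}}\label{pf:confine}

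Let $T=S^c$. Expanding the matrix product gives
$|((R_{T,T})^\ell)_{jk}|\le(|R|^\ell)_{jk}$ for $j,k\in T$. By \eqref{eq:cond} and
the geometric series for $(I-R_{T,T})^{-1}$,
\[
|\Sigma_{jk|S}|
=\frac1{\sqrt{J_{jj}J_{kk}}}\Big|\sum_{\ell\ge0}((R_{T,T})^\ell)_{jk}\Big|
\le H_{jk}.
\]
Also $\|H\|_2\le\dmin^{-1}\sum_{\ell\ge0}\alpha^\ell=M$. Hence $H_{jk}\le M$, and
$|B|\,\tau^2/4\le\sum_jH_{ij}^2\le M^2$. \qed

\subsection{Proof of Lemma~\ref{lm:progress}}\label{pf:progress}

Let $T=V\setminus(S\cup\{i\})$, $A=J_{T,T}$, $u=J_{T,i}$ and $t=u^TA^{-1}u$. The
Schur complement $J_{ii}-t$ is positive, and block inversion in \eqref{eq:cond}
gives
\[
c:=(\Sigma_{ij|S})_{j\in T}=-\frac{A^{-1}u}{J_{ii}-t}.
\]
Since $\|A\|_2\le\|J\|_2$, we have $t\ge\|u\|_2^2/((1+\alpha)\dmax)$. The support of
$u$ is the nonempty set $\Ni\setminus S$, and its nonzero entries have magnitude at
least $a$, so $\|u\|_2^2\ge a\|u\|_1\ge a^2$. Therefore
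\[
\|u\|_1\max_{j\in\Ni\setminus S}|c_j|
\ \ge\ |u^Tc|
\ =\ \frac t{J_{ii}-t}
\ \ge\ \frac{\|u\|_2^2}{(1+\alpha)\dmax^2-\|u\|_2^2}
\ \ge\ \theta\,\|u\|_1 .
\]
Divide by $\|u\|_1$. \qed

\subsection{Proof of Lemma~\ref{lm:chi}}\label{pf:chi}

Any linear form $U$ is the sum of a linear function of $X_S$ and a centered
Gaussian of variance $\Sigma_S(U,U)$ independent of $X_S$. The projection $P_S$
annihilates the sample vector of the first term and is independent of that of the
second. So $\hat\Sigma_S(U,U)$ has the law of $\Sigma_S(U,U)\,Q/N$, where $Q$ is
chi-square with $N-|S|$ degrees of freedom.

For $|\lambda|\le1/4$ we have $-\frac12\log(1-2\lambda)\le\lambda+2\lambda^2$, and
hence
\[
\mathbb{E}\,e^{\lambda(Q-N)}=e^{-\lambda N}(1-2\lambda)^{-(N-|S|)/2}
\le e^{|S|/4+2N\lambda^2}.
\]
Markov's inequality with $\lambda=\pm\gamma/(4M)$ gives
\[
\mathbb{P}\big[\,|Q/N-1|\ge\gamma/M\,\big]
\le2\exp\Big(\frac{|S|}4-\frac{N\gamma^2}{8M^2}\Big).
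\]
Apply this to $U_\pm=(Y\pm Z)/2$, whose conditional variances sum to at most $M$.
Outside the two exceptional events, the absolute errors in
$\hat\Sigma_S(U_+,U_+)$ and $\hat\Sigma_S(U_-,U_-)$ sum to less than $\gamma$. The
lemma follows, because $\Sigma_S(Y,Z)=\Sigma_S(U_+,U_+)-\Sigma_S(U_-,U_-)$ and the
same identity holds for $\hat\Sigma_S$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Since $\tau^p<a/\dmax<1$, we have $\gamma<1/(2\dmax)<M$. We may assume $N>|B|$, as
otherwise \eqref{eq:fail} exceeds $1$. Consider the event that
\begin{equation}\label{eq:good}
|\hat\Sigma_S(Y,X_j)-\Sigma_S(Y,X_j)|<\gamma
\quad\text{for all } S\subseteq B,\ j\ne i,\ Y\in\{X_i,X_j,W\}.
\end{equation}
All these forms have variance at most $M$, by Lemma~\ref{lm:confine} and
$1/J_{ii}\le M$. There are at most $3n2^{|B|}$ conditions, and $2e^{1/4}<e$. So by
Lemma~\ref{lm:chi} the event fails with probability at most \eqref{eq:fail}. Assume
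that it holds.

\emph{Thresholding.} Suppose that a round starts with $S\subseteq B$, as the first
one does. By Lemma~\ref{lm:confine}, every node $j$ that it adds satisfies
\[
H_{ij}\ge|\Sigma_{ij|S}|>\tau-\gamma\ge\tau/2 .
\]
So $S\subseteq B$ throughout. If $\Ni\not\subseteq S$, Lemma~\ref{lm:progress} gives
a missing neighbor $j$ with $|\hat\Sigma_{ij|S}|>\theta-\gamma\ge\tau$, and the
round adds it. As $|\Ni|\le\Delta$, the algorithm ends with
$\Ni\subseteq S_i\subseteq B$.

\emph{Pruning.} Fix $j\in S_i$ and let $S=S_i\setminus\{j\}$. By \eqref{eq:reg} and
$\Ni\subseteq S_i$, the least squares residual is
\[
x_i-\sum_{k\in S_i}\hat\beta_kx_k=w-\sum_{k\in S_i}(\hat\beta_k-\beta_k)x_k .
\]
It is orthogonal to the span of $\{x_k:k\in S_i\}$, which contains $P_Sx_j$. Taking
the inner product with $P_Sx_j$ gives
\[
(\hat\beta_j-\beta_j)\,\hat\Sigma_S(X_j,X_j)=\hat\Sigma_S(W,X_j).
\]
Now $\Sigma_S(W,X_j)=0$ and $\Sigma_S(X_j,X_j)\ge1/\dmax$, so \eqref{eq:good} yields
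\[
|\hat\beta_j-\beta_j|<\frac{\gamma}{1/\dmax-\gamma}\le2\dmax\gamma
\le\min\{\tau^p,\ a/\dmax-\tau^p\}.
\]
If $j\notin\Ni$, then $\beta_j=0$ and $j$ is removed. If $j\in\Ni$, then
$|\beta_j|\ge a/\dmax$ and $j$ is kept. The output is therefore $\Ni$.

Finally, $N>C_3a^{-2}\log n$ means that $n<e^{C_5N}$. Since $|B|\le m$, the bound
\eqref{eq:fail} is then at most $12e^m\,n\,e^{-2C_5N}\le C_4e^{-C_5N}$. \qed

\end{document}
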